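\documentclass[reqno]{amsart}
\usepackage{amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Co}{\mathbf{C}}
\newcommand{\re}{\operatorname{Re}}

\title[Logarithmic stability without observability]{Logarithmic stability without observability:\\ a Hautus test and optimal rates from a generic point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the recovery of initial data in parabolic systems that need not be final state observable. For an analytic semigroup of angle $\psi$ whose generator has its resolvent in the Schatten class of order $p$, with $p(\pi-2\psi)<\pi$, we prove that conditional logarithmic stability is equivalent to a Hautus inequality with exponential loss. We then find the best exponent of the logarithm when the solution is measured at a single point, during a bounded time interval away from zero. The results hold in every dimension $N\ge2$, for almost every point, and for data with $2\epsilon$ derivatives, $0<\epsilon<1$. For the Ornstein--Uhlenbeck equation with invariant measure and a drift with Diophantine eigenvalues, the exponent is $\epsilon/\big(N+(N-1)\frac{\pi}{2\psi_B}\big)$, where $\psi_B$ is the angle between the spectrum of the drift and the imaginary axis. For the Dirichlet heat equation with a potential in a smooth bounded domain, it is $\epsilon/(N-1)$ if the eigenvalue gaps decay at most polynomially. These spectral conditions hold, respectively, for almost every stable drift and almost surely after a small random perturbation of the potential.
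\end{abstract}

\maketitle

\section{Introduction}

Let $A$ generate a $C_0$-semigroup on a complex Hilbert space $H$, and let $\Co$ be an observation operator with values in a Hilbert space $Y$. We consider the system
\begin{equation}\label{sys}
u'(t)=Au(t),\quad t>0,\qquad u(0)=u_0,
\end{equation}
whose output $\Co u$ is recorded on an interval $(\tau,\theta)$, $0\le\tau<\theta$. The system is final state observable in time $\theta$ if $\|u(\theta)\|\le C\|\Co u\|_{L^2(0,\theta;Y)}$ for all $u_0\in D(A)$.

\smallskip
\noindent\textbf{Inverse initial data problem.} Fix $\epsilon\in(0,1)$. Unless stated otherwise, $\|\cdot\|_\epsilon$ is the norm of $D((\kappa-A)^\epsilon)$ for a large $\kappa$. We say that the problem is \emph{logarithmically stable with exponent} $\alpha>0$ if there is $K$ such that, for all $\delta\in(0,\frac12]$,
\begin{equation}\label{LS}
\|u_0\|_\epsilon\le1,\quad \|\Co u\|_{L^2(\tau,\theta;Y)}\le\delta\qquad\Longrightarrow\qquad \|u_0\|\le K|\log\delta|^{-\alpha}.
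\end{equation}
Only small $\delta$ matter, and other a priori bounds follow by scaling. The property is unchanged if a constant is added to $A$. We ask which systems have it, and with which exponents.

Garc\'ia and Takahashi \cite{GT} deduced \eqref{LS} from final state observability for self-adjoint $A$. Ait Ben Hassi, Chorfi and Maniar \cite{ACM}, whose paper is our starting point, extended this to analytic semigroups of any angle $\psi$. They used the logarithmic convexity of \cite{Mi} and a harmonic measure bound involving $\frac{\pi}{2\psi}$, and they treated the Ornstein--Uhlenbeck equation observed on a set spread over all of $\mathbb R^N$. Thick sets and non-analytic cases are considered in \cite{CM}; see also the survey \cite{Ch}. The recent results on sets of measure zero in \cite{LLZ,YL} rest on spectral inequalities of the kind used to prove observability.

This approach cannot handle a single point sensor in dimension $N\ge2$. The output is then a Dirichlet series $\sum a_j\e^{-\lambda_jt}$ with $\sum|\lambda_j|^{-1}=\infty$, and the M\"untz--Sz\'asz theorem rules out final state observability. Point sensors in dimension one were studied by DeVore and Zuazua \cite{DZ} and by Choulli \cite{Cho}. In the divergent case, the closest result that we know for data of finite smoothness is \cite[Theorem 2.3]{Cho}. It concerns real exponents with polynomial gaps, uses the output on the whole half-line, and gives a \emph{double} logarithmic modulus.

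We prove two main theorems. Theorem \ref{thm1} identifies the hypothesis that replaces observability. Suppose that the semigroup is analytic of angle $\psi$, that the resolvent is in the Schatten class $\mathfrak S_p$ with $p(\pi-2\psi)<\pi$, and that $\Co\in\mathcal L(D(A),Y)$. Then \eqref{LS} holds for some $\alpha$ if and only if there are $K_H,k\ge1$ such that
\begin{equation}\label{H}
\|x\|\le \e^{K_H(1+|\lambda|)^k}\big(\|(\lambda-A)x\|+\|\Co x\|\big),\qquad \lambda\in\mathbb C,\ x\in D(A).
\end{equation}
This is a quantitative form of Fattorini's uniqueness criterion \cite{Fa,BT}. Resolvent conditions of this type were studied in relation to final state observability by Duyckaerts and Miller \cite{DM}.

Theorem \ref{thm2} gives the exact exponent for a scalar output. It applies when the eigenvalues are polynomially separated and fill a sector of half-angle $\frac\pi2-\psi$ with counting function of order $r^\rho$, $\rho\ge1$, under bounds on the eigenvectors stated in Section \ref{sec:scalar}. For $\tau>0$, estimate \eqref{LS} then holds if and only if
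\[
\alpha\le\frac{\epsilon}{\rho+(\rho-1)\frac{\pi}{2\psi}}.
\]
In \cite{ACM}, smallness is carried backward to $t=0$. We carry it forward, to times of order $\Lambda^{\rho-1}$, at which the modes of size $\Lambda$ can be told apart. An entire function vanishing at eigenvalues near the edges of the sector shows that the resulting loss is unavoidable.

Section \ref{sec:pre} collects the tools and Section \ref{sec:main} proves the two theorems. In Sections \ref{sec:OU} and \ref{sec:heat} we apply Theorem \ref{thm2}, at almost every point, to Ornstein--Uhlenbeck equations whose drift has Diophantine eigenvalues and to heat equations with polynomial eigenvalue gaps.

\section{Preliminaries}\label{sec:pre}

The letters $C,c$ denote positive constants that may change from line to line, and $D(z,r)$ is an open disc. For $\psi\in(0,\frac\pi2]$ we write
\[
\Sigma_\psi=\{z\ne0:|\arg z|<\psi\},\qquad \phi=\frac{\pi}{2\psi},\qquad \chi=\frac\pi2-\psi .
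\]

\noindent\textbf{Propagation of smallness to large times.}

\begin{lemma}\label{lem:prop}
Let $T\ge0$, and let $U\subset\mathbb C$ be a connected open set containing $T+\Sigma_\psi$ and a nonempty open interval $I\subset\mathbb R$. There are $c,t_1,L_0>0$ with the following property. If $F\colon U\to Y$ is holomorphic, $\|F\|\le1$, and $\|F\|_{L^2(I;Y)}\le \e^{-L}$ with $L\ge L_0$, then
\[
\|F(T+z)\|\le\exp(-cLt^{-\phi}),\qquad t\ge t_1,\quad |z-t|\le1 .
\]
\end{lemma}

\begin{proof}
On a fixed compact subinterval of $I$, Cauchy's estimate bounds $F'$, so $\|F\|\le C\e^{-2L/3}$ there. The two-constants theorem gives $\|F\|\le\e^{-c_1L}$ on $T+[1,2]$. Thus $v(\zeta)=\log\|F(T+\zeta^{1/\phi})\|$ is subharmonic and nonpositive for $\re\zeta>0$, and $v\le-c_1L$ on $[1,2]$. The function
\[
g(\zeta)=\int_1^2\log\Big|\frac{\zeta+s}{\zeta-s}\Big|\dd s=\frac12\int_1^2\log\Big(1+\frac{4s\re\zeta}{|\zeta-s|^2}\Big)\dd s
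\]
is continuous on the closed half-plane, harmonic off $[1,2]$, and zero on $\ii\mathbb R$ and at infinity. By the maximum principle, $v\le-c_1Lg/\max g$. Finally, $g(\zeta)\ge c/|\zeta|$ for $|\zeta|\ge1$ and $|\arg\zeta|\le\frac\pi4$.
\end{proof}

\noindent\textbf{Generators with resolvent in a Schatten class.} Let $A$ generate an analytic semigroup of angle $\psi$, with resolvent in $\mathfrak S_p$, $p\ge1$. Fix $\psi'\in(0,\psi)$, with associated numbers $\phi',\chi'$. After subtracting a constant from $A$, the semigroup is bounded on $\Sigma_{\psi'}$ and $\|(w+A)^{-1}\|\le C(1+|w|)^{-1}$ for $w\notin\Sigma_{\chi'}$.

Let $d(w)$ be the regularized determinant of $I+wA^{-1}$. By Carleman's inequality \cite[Section XI.9]{DS}, both $d(w)$ and $d(w)(I+wA^{-1})^{-1}$ are entire and bounded by $C\e^{C|w|^p}$. Since $d(0)=1$, the minimum modulus theorem \cite[Chapter I]{Le} gives a constant $C_0$ such that every interval $[R,2R]$, $R\ge1$, contains an $r$ with
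\begin{equation}\label{good}
\|(w+A)^{-1}\|\le \e^{C_0r^p},\qquad |w|=r .
\end{equation}
We call such an $r$ a \emph{good radius}. Let $P_r$ be the Riesz projection associated with the eigenvalues of modulus less than $r$. Its rank is at most $Cr^p$ by Weyl's inequality.

For the exponentially decaying functions $f$ used below, the functional calculus \cite{Ha} gives
\begin{equation}\label{calc}
f(-A)(I-P_r)=\frac1{2\pi\ii}\int_{\Gamma_r}f(w)(w+A)^{-1}\dd w,\qquad \Gamma_r=\partial\{w\in\Sigma_{\chi'}:|w|>r\}.
\end{equation}
Put $c_0=\frac12\cos\chi'$ and take $f(w)=w\e^{-zw}$. For good $r$ we obtain
\begin{equation}\label{tail}
\|\e^{zA}(I-P_r)\|_{\mathcal L(H,D(A))}\le\e^{Cr^p-c_0rt},\qquad t\ge 1/c_0,\quad |z-t|\le1 .
\end{equation}

The next lemma quantifies Keldysh's completeness theorem by means of Lidskii's summation method \cite{Li}.

\begin{lemma}\label{lem:compl}
If $2p\chi'<\pi$, there are $C,a>0$ such that, for every good radius $r$,
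\begin{equation}\label{J}
\|x\|\le C\|P_rx\|+Cr^{-a}\|x\|_\epsilon,\qquad x\in D((-A)^\epsilon).
\end{equation}
\end{lemma}

\begin{proof}
Choose $\gamma>p$ with $2\gamma\chi'<\pi$. Then $(-A)^\gamma$ is sectorial of angle less than $\frac\pi2$ \cite[Section 3.1]{Ha}. Hence $E=\exp(-\Lambda^{-\gamma}(-A)^\gamma)$ satisfies $\|E\|\le C$ and $\|x-Ex\|\le C\Lambda^{-\epsilon}\|x\|_\epsilon$, uniformly in $\Lambda>0$. Take $\Lambda=r^{(\gamma-p)/(2\gamma)}$. By \eqref{good} and \eqref{calc},
\[
\|E(I-P_r)\|\le C\exp\big(Cr^p-cr^{(\gamma+p)/2}\big)\le C/r .
\]
Now write $x=EP_rx+E(I-P_r)x+(x-Ex)$.
\end{proof}

\section{Logarithmic stability}\label{sec:main}

\subsection{General case: a Hautus test}

\begin{theorem}\label{thm1}
Let $A$ generate an analytic semigroup of angle $\psi\in(0,\frac\pi2]$. Assume that its resolvent belongs to $\mathfrak S_p$, where $p\ge1$ and
\begin{equation}\label{angle}
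p(\pi-2\psi)<\pi .
\end{equation}
Let $\Co\in\mathcal L(D(A),Y)$, $\epsilon\in(0,1)$ and $0\le\tau<\theta$. Then \eqref{LS} holds for some $\alpha>0$ if and only if \eqref{H} holds for some $K_H,k\ge1$. In particular, logarithmic stability does not depend on $\epsilon$, $\tau$ or $\theta$.
\end{theorem}

\begin{remark}
Condition \eqref{angle} is void when $\psi=\frac\pi2$. So the theorem covers every uniformly elliptic operator of second order in divergence form on a bounded domain, with bounded coefficients, real symmetric principal part and Dirichlet conditions.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm1}]
\emph{Necessity.} Let $x\in D(A)$, $\|x\|=1$, and $f=(\lambda-A)x$. Suppose that $\|f\|+\|\Co x\|\le\eta$ with $0<\eta\le1$. The function $v(t)=\e^{tA}x-\e^{\lambda t}x$ satisfies
\[
v(t)=-\int_0^t\e^{\lambda(t-s)}\e^{sA}f\dd s,\qquad (\lambda-A)v(t)=(\e^{tA}-\e^{\lambda t})f .
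\]
Thus $\|v(t)\|_{D(A)}\le\e^{C(1+|\lambda|)}\eta$ on $[0,\theta]$, and the output of $x$ has norm at most $\delta:=\e^{C(1+|\lambda|)}\eta$. Moreover $\|x\|_\epsilon\le M:=C(1+|\lambda|)$, with $M\ge1$. Applying \eqref{LS} to $x/M$, we find that either $\delta>\frac12$ or $|\log\delta|\le(KM)^{1/\alpha}$. This lower bound for $\eta$ is \eqref{H} with $k=\max(1,1/\alpha)$.

\emph{Sufficiency.} Choose $\psi'$ with $2p\chi'<\pi$ and normalize $A$ as in Section \ref{sec:pre}. Let $\|u_0\|_\epsilon\le1$ and $\|\Co u\|_{L^2(\tau,\theta;Y)}\le\e^{-L}$, with $L$ large. The function $\Co\e^{zA}u_0$ is bounded by a constant on $\frac{\tau+\theta}2+\Sigma_{\psi'}$. By Lemma \ref{lem:prop}, for large $t$,
\begin{equation}\label{small}
\|\Co\e^{zA}u_0\|\le C\exp(-cLt^{-\phi'}),\qquad |z-t|\le1 .
\end{equation}
Set $q=p+k$ and $m=2+q(1+\phi')$. Choose a good radius $r\in[\frac12L^{1/m},L^{1/m}]$ and put $t=r^q$. Then $Lt^{-\phi'}\ge r^2t$. So \eqref{tail} and \eqref{small} show that $F_r(z)=\Co\e^{zA}P_ru_0$ satisfies
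\[
S:=\sup_{|z-t|\le1}\|F_r(z)\|\le\e^{Cr^p-c_0rt}.
\]

Let $y=\e^{tA}P_ru_0$. Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $A$ on the range of $P_r$, with algebraic multiplicity, and set $\pi_j(z)=\prod_{i\le j}(z-\mu_i)$. With $h=\e^{K_H(1+r)^k}$, inequality \eqref{H} at $\lambda=\mu_{j+1}$ gives
\[
\|\pi_j(A)y\|\le h\big(\|\pi_{j+1}(A)y\|+\|\Co\pi_j(A)y\|\big),\qquad 0\le j<n .
\]
We have $\pi_n(A)y=0$ by the Cayley--Hamilton theorem. Also $\Co\pi_j(A)y=\pi_j(\frac{\mathrm d}{\mathrm dt})F_r(t)$ has norm at most $(r+n)^jS$, because $\|F_r^{(i)}(t)\|\le i!\,S\le n^iS$ for $i\le n$. Iterating and using $n\le Cr^p$, we get
\[
\|y\|\le nh^n(r+n)^nS\le\e^{Cr^q}S .
\]
Together with \eqref{tail}, this yields $\|\e^{tA}u_0\|\le\e^{Ct-c_0rt}\le\e^{-c_0rt/2}$.

Choose a second good radius $r'\in[c_0r/8,c_0r/4]$. Since
\[
P_{r'}u_0=\frac1{2\pi\ii}\int_{|w|=r'}\e^{tw}(w+A)^{-1}\e^{tA}u_0\dd w,
\]
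we have $\|P_{r'}u_0\|\le\e^{Cr^p-c_0rt/4}\le\e^{-r}$. Lemma \ref{lem:compl} now gives $\|u_0\|\le Cr^{-a}\le CL^{-a/m}$.
\end{proof}

\begin{remark}
Neither assumption on the resolvent can be dropped.

a) Let $-A$ be the inverse of the Riemann--Liouville integral of order $s\in(0,1)$ on $L^2(0,1)$. Then $\psi\ge\frac\pi2(1-s)$, the resolvent is in $\mathfrak S_p$ for all $p>1/s$, and the spectrum is empty. By \eqref{good} and the maximum principle, \eqref{H} holds with $\Co=0$. So the right side of \eqref{angle} cannot be replaced by a larger number.

b) A compact resolvent is not enough, even for self-adjoint $A$. On $\ell^2(\{2,3,\dots\})$ take $A=-\operatorname{diag}(\log n)$ and $\Co x=\sum x_n/n$. If $n_0$ minimizes $|\lambda+\log n|$, then $n_0\le2\e^{2|\lambda|}$, and $|\lambda+\log n|\ge1/(4n_0)$ for $n\ne n_0$. This gives \eqref{H} with $k=1$. On the other hand, some unit vector $u_0$ supported in $\{2,\dots,m+2\}$ has an output vanishing to order $m$ at $t=0$. For large $m$ we have $|\Co u|\le(\theta\log(m+2))^m/m!\le\e^{-m}$ on $[0,\theta]$, while $\|u_0\|_\epsilon\le C(\log m)^\epsilon$. Hence \eqref{LS} fails for every $\alpha$.
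\end{remark}

\subsection{Scalar output case: the optimal exponent}\label{sec:scalar}

Fix $\rho\ge1$ and $\psi\in(0,\frac\pi2]$, and set
\[
k_*=\rho+(\rho-1)\phi .
\]
We consider sequences $(\lambda_j)$ with $|\lambda_j|\ge1$ and $|\arg\lambda_j|\le\chi$ that satisfy the following conditions.
\begin{enumerate}[label=(S\arabic*),leftmargin=*]
\item For some $\nu\ge0$, we have $|\lambda_i-\lambda_j|\ge c|\lambda_j|^{-\nu}$ whenever $i\ne j$.
\item For some $\sigma_0>0$ and all $R\ge1$, $h>0$, $z\in\mathbb C$,
\[
\#\{j:|\lambda_j|\le R,\ |\lambda_j-z|\le hR\}\le CR^\rho(h+R^{-\sigma_0}).
\]
\item For every $\eta>0$ there is $\sigma\in(0,1)$ such that, for all large $r$, each disc $D(r\e^{\pm\ii\chi},r^{1-\sigma})$ contains at least $r^{\rho-\eta}$ of the $\lambda_j$.
\end{enumerate}
In particular, $\#\{j:|\lambda_j|\le R\}\le CR^\rho$. The first lemma recovers a coefficient of a Dirichlet series by finite differences, as in Prony's method.

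\begin{lemma}\label{lem:up}
There is $C_1$ such that, if $\sum|a_i|\le1$ and $f(t)=\sum a_i\e^{-\lambda_it}$, then
\[
|a_j|\le\e^{C_1\Lambda^\rho}\Big(\e^{-\Lambda t}+\e^{\Lambda t}\sup_{[t,\,t+C_1\Lambda^{\rho-1}]}|f|\Big),\qquad |\lambda_j|\le\Lambda,\quad t\ge0 .
\]
\end{lemma}

\begin{proof}
Let $R=2\Lambda/\cos\chi$, $J=\{i\ne j:|\lambda_i|\le R\}$ and $n=\#J\le CR^\rho$. By (S1) and (S2),
\[
\sum_{i\in J}\log\frac{2R}{|\lambda_i-\lambda_j|}\le CR^\rho\int_{cR^{-\nu-1}}^2(h+R^{-\sigma_0})\frac{\mathrm dh}h\le CR^\rho .
\]
Put $z_i=\e^{-\lambda_i/R}$ and $q(z)=\prod_{i\in J}(z-z_i)=\sum_{l=0}^nq_lz^l$. All $z_i$ lie in the unit disc, so $\sum|q_l|\le2^n$. Since $|z_i-z_j|\ge c|\lambda_i-\lambda_j|/R$ for $i\in J$, we have $|q(z_j)|\ge\e^{-CR^\rho}$. Now
\[
\sum_{l=0}^nq_lf\Big(t+\frac lR\Big)=a_j\e^{-\lambda_jt}q(z_j)+\sum_{|\lambda_i|>R}a_i\e^{-\lambda_it}q(z_i).
\]
The last sum is bounded by $2^n\e^{-2\Lambda t}$, and $n/R\le C\Lambda^{\rho-1}$. The lemma follows.
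\end{proof}

The second lemma produces very small series. Coefficients of the form $1/G'(\lambda)$, with $G$ entire, are a classical device in gap problems (see \cite{Ko}). What matters here is the choice of the zeros of $G$.

\begin{lemma}\label{lem:low}
Let $1<k<k_*$. There is $K_1$ such that, for every large $\Lambda$, there is a summable sequence $(a_j)$ with the following properties: $\max|a_j|=1$, the maximum is attained at an index with $|\lambda_j|\le K_1\Lambda$, and
\[
\Big|\sum_ja_j\e^{-\lambda_jt}\Big|\le\e^{-\Lambda^k},\qquad 0\le t\le(\log\Lambda)^2 .
\]
\end{lemma}

\begin{proof}
Let $\beta_*=\frac{\phi}{1+\phi}=\frac{\pi}{2(\pi-\chi)}<1$. Then $k_*=\frac{\rho-\beta_*}{1-\beta_*}$. So we can fix $\beta\in(0,\beta_*)$ and $\eta>0$ with
\[
\eta':=\rho-\eta-\beta-k(1-\beta)>0 .
\]
Take $\sigma$ from (S3) and put $\varkappa=\Lambda^{\rho-\eta-\beta}\ge1$. All constants below are independent of $\Lambda$.

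\emph{Step 1: the zeros.} Let $r_0=\Lambda$, $r_{l+1}=r_l+3r_l^{1-\sigma}$, and
\[
n_l=\lfloor\varkappa r_{l+1}^\beta\rfloor-\lfloor\varkappa r_l^\beta\rfloor\le3r_l^{\rho-\eta-\sigma}+1\le\tfrac12r_l^{\rho-\eta}.
\]
The discs $D(r_l\e^{\pm\ii\chi},r_l^{1-\sigma})$ with different $l$ are disjoint. By (S3), for each $l$ and each sign we can select $n_l$ of the $\lambda_j$ in the corresponding disc. We can take all selected points distinct, even when $\chi=0$. Call the resulting set $Z$. The sums of the $n_l$ telescope, so
\begin{align}
\#(Z\cap D(0,s))&\le C\varkappa s^\beta, && s>0,\label{c1}\\
\#(Z\cap D(z,h|z|))&\le C\varkappa|z|^\beta(h+|z|^{-\sigma})+2, && |z|\ge\Lambda,\ 0<h\le\tfrac12.\label{c2}
\end{align}
By \eqref{c1}, the product $G(z)=\prod_{\lambda\in Z}(1-z/\lambda)$ is entire and $\log|G(z)|\le C\varkappa|z|^\beta$.

\emph{Step 2: a lower bound for $G$.} We claim that there are $c_1>0$ and $K_0\ge1$ such that, for large $\Lambda$,
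\begin{equation}\label{Glow}
\log|G(z)|\ge c_1\varkappa|z|^\beta\qquad\text{if }|z|\ge K_0\Lambda\text{ and }\operatorname{dist}(z,Z)\ge|z|^{-\nu-2}.
\end{equation}
Write $r=|z|$ and $\zeta=z/r$. Consider any sequence of pairs $(\Lambda,z)$ that satisfy the distance condition, with $\Lambda\to\infty$, $r/\Lambda\to\infty$ and $\zeta\to\e^{\ii\vartheta}$, $|\vartheta|\le\pi$. Let $\mathsf m$ be the measure with mass $(\varkappa r^\beta)^{-1}$ at each point of $Z/r$. Then
\[
(\varkappa r^\beta)^{-1}\log|G(z)|=\int\log|1-\zeta/w|\dd\mathsf m(w).
\]
By construction, $\mathsf m$ converges vaguely on $\mathbb C\setminus\{0\}$ to the sum of the images of $\mathrm d(s^\beta)$ under the two maps $s\mapsto s\e^{\pm\ii\chi}$.

We check that we may pass to the limit in the integral. By \eqref{c1}, the regions $|w|<h_0$ and $|w|>1/h_0$ contribute $O(h_0^\beta|\log h_0|+h_0^{1-\beta})$ for small $h_0$. By \eqref{c2} and the distance condition, the disc $D(\zeta,h_0)$ contributes at most
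\[
C(h_0+r^{-\sigma}+r^{-\beta})|\log h_0|+C\int_{r^{-\nu-3}}^{h_0}(h+r^{-\sigma}+r^{-\beta})\frac{\mathrm dh}h\le Ch_0|\log h_0|+o(1).
\]
So the integrals converge. To compute the limit we use
\[
\int_0^\infty\log|1-\e^{\ii\varphi}/s|\dd(s^\beta)=\frac{\pi\cos\beta(\varphi-\pi)}{\sin\pi\beta},\qquad0\le\varphi\le2\pi .
\]
Adding the contributions of the two rays, we find that the limit equals
\[
\frac{2\pi}{\sin\pi\beta}\cos\big(\beta\min(|\vartheta|,\chi)\big)\cos\big(\beta(\pi-\max(|\vartheta|,\chi))\big).
\]
This is at least $2c_1:=\frac{2\pi}{\sin\pi\beta}\cos(\beta\chi)\cos(\beta(\pi-\chi))$, which is positive because $\beta<\beta_*$. The claim follows by contradiction.

\emph{Step 3: the coefficients.} Let $\lambda\in Z$ with $|\lambda|\ge2K_0\Lambda$. By (S1), the circle $|z-\lambda|=|\lambda|^{-\nu-1}$ surrounds no other zero, and \eqref{Glow} applies on it. Integrating $1/G$ over this circle gives
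\[
|G'(\lambda)|^{-1}\le\exp(-c_1\varkappa|\lambda|^\beta/2).
\]
The set $Z$ also contains a point of modulus at most $2\Lambda$, and there $|G'|\le\exp(C\varkappa\Lambda^\beta)$ by Cauchy's estimate. Hence $M=\max_Z|G'|^{-1}$ is at least $\exp(-C\varkappa\Lambda^\beta)$, and it is attained in $|\lambda|\le K_1\Lambda$ for a suitable $K_1$. Set $a_j=(MG'(\lambda_j))^{-1}$ if $\lambda_j\in Z$, and $a_j=0$ otherwise.

By \eqref{c1}, there are arbitrarily large circles centered at $0$ at distance at least $1$ from $Z$. Closing the contour along them and using \eqref{Glow}, we obtain from the residue theorem, for $x=\Lambda^k$ and $t\ge0$,
\[
\Big|\sum_ja_j\e^{-\lambda_jt}\Big|=\frac1{2\pi M}\Big|\int_{\re z=-x}\frac{\e^{-zt}}{G(z)}\dd z\Big|\le C\exp\Big(C\varkappa\Lambda^\beta+xt-\frac{c_1}2\varkappa x^\beta\Big).
\]
Here $\varkappa x^\beta=\Lambda^{k+\eta'}$, and $\Lambda^\beta=o(x^\beta)$ since $k>1$. This proves the lemma.
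\end{proof}

We return to \eqref{sys}, now with $Y=\mathbb C$. The semigroup need not be analytic, and $\|\cdot\|_\epsilon\ge\|\cdot\|$ may be any norm on a subspace of $H$. The functional $\Co$ is assumed to be defined on $u(t)$ for $t>0$. We make the following assumptions.
\begin{enumerate}[label=(E\arabic*),leftmargin=*]
\item There are unit vectors $e_j$ with $Ae_j=-\lambda_je_j$, and biorthogonal functionals $\ell_j$ with $\|\ell_j\|\le\e^{C|\lambda_j|}$.
\item For all $\Lambda\ge1$, we have $\|x\|\le\sum_{|\lambda_j|\le\Lambda}|\ell_j(x)|+C\Lambda^{-\epsilon}\|x\|_\epsilon$. Moreover, $\|x\|_\epsilon\le C\Lambda^\epsilon\|x\|$ on $\operatorname{span}\{e_j:|\lambda_j|\le\Lambda\}$.
\item The output extends holomorphically to a fixed neighborhood of $(0,\infty)$, where it is $O(\|u_0\|)$ locally uniformly. For large $t$ it equals $\sum c_j\ell_j(u_0)\e^{-\lambda_jt}$, where $c_j=\Co e_j$.
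\item $\exp\big(-C\min\{|\lambda_j|^\rho,|\lambda_j|\log(2|\lambda_j|)\}\big)\le|c_j|\le C|\lambda_j|^C$.
\end{enumerate}

\begin{theorem}\label{thm2}
Assume {\rm(S1)--(S3)} and {\rm(E1)--(E4)}, and let $0<\tau<\theta$. Then \eqref{LS} holds if and only if
\[
\alpha\le\frac\epsilon{k_*}=\frac{\epsilon}{\rho+(\rho-1)\frac\pi{2\psi}} .
\]
If $\rho>1$, every larger exponent fails even when the output is measured in $L^\infty(0,\theta)$.
\end{theorem}

\begin{proof}
\emph{Stability.} Let $\|u_0\|_\epsilon\le1$ and $\|\Co u\|_{L^2(\tau,\theta)}\le\e^{-L}$, with $L$ large. By (E1) and (E4), there is $T>\theta$, independent of $u_0$, such that $a_j=c_j\ell_j(u_0)\e^{-T\lambda_j}$ satisfies $\sum|a_j|\le1$. Then $f(z)=\sum a_j\e^{-\lambda_jz}$ is holomorphic and bounded by $1$ on $\Sigma_\psi$. By (E3), $f(t)=\Co u(T+t)$ for $t>0$. Apply Lemma \ref{lem:prop} on the union of $T+\Sigma_\psi$ and a thin rectangle around $[\tau,T+1]$. It gives
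\[
|f(t)|\le C\exp(-c_2Lt^{-\phi}),\qquad t\ge t_1 .
\]

Let $K_2\ge\max(t_1,C_1)$, and define $\Lambda$ by $c_2L=(2K_2)^{1+\phi}\Lambda^{k_*}$. For $t=K_2\Lambda^{\rho-1}$ we then have $|f|\le C\e^{-2K_2\Lambda^\rho}$ on $[t,2t]$. Lemma \ref{lem:up} gives $|a_j|\le C\e^{(C_1-K_2)\Lambda^\rho}$ for $|\lambda_j|\le\Lambda$. By (E4),
\[
|\ell_j(u_0)|\le C\e^{(C_2-K_2)\Lambda^\rho},\qquad|\lambda_j|\le\Lambda,
\]
with $C_2$ independent of $K_2$. Fix $K_2\ge C_2+1$. Then (E2) yields $\|u_0\|\le C\Lambda^{-\epsilon}\le CL^{-\epsilon/k_*}$.

\emph{Optimality.} If $\rho=1$, then $k_*=1$. The datum $e_j/\|e_j\|_\epsilon$ has norm at least $c|\lambda_j|^{-\epsilon}$, and its output is $O(\e^{-c|\lambda_j|})$ on $(\tau,\theta)$. Hence $\alpha\le\epsilon$.

Let now $\rho>1$ and $1<k<k_*$. For large $\Lambda$, take $(a_j)$ from Lemma \ref{lem:low} and set
\[
v=\sum_{|\lambda_j|\le\Lambda^k}\frac{a_j\e^{-T\lambda_j}}{c_j}\,e_j,\qquad T=T_0\log\Lambda .
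\]
By (E4), we can fix $T_0\ge1/\cos\chi$, independent of $\Lambda$, such that the coefficient of $e_j$ has modulus at most $\Lambda^{-|\lambda_j|}$. Apply $\ell_j$ at the index where $|a_j|=1$ and $|\lambda_j|\le K_1\Lambda$. By (E1) and (E4), this gives $\|v\|\ge\Lambda^{-K_3\Lambda}$ for some constant $K_3\ge1$.

Write $v=v'+v''$, where $v''$ collects the terms with $|\lambda_j|>2K_3\Lambda$. By (E2),
\[
\|v''\|_\epsilon\le C\sum_{|\lambda_j|>2K_3\Lambda}|\lambda_j|^\epsilon\Lambda^{-|\lambda_j|}\le\Lambda^{-K_3\Lambda}\le\|v\| .
\]
Thus $\|v'\|\le2\|v\|$, and (E2) gives $\|v\|_\epsilon\le C\Lambda^\epsilon\|v\|$. For $0<t\le\theta$, Lemma \ref{lem:low} at time $T+t$ shows that
\[
|\Co\e^{tA}v|\le\e^{-\Lambda^k}+\sum_{|\lambda_j|>\Lambda^k}\Lambda^{-|\lambda_j|}\le2\e^{-\Lambda^k}.
\]
So $u_0=v/\|v\|_\epsilon$ satisfies $\|u_0\|\ge c\Lambda^{-\epsilon}$, and its output on $(0,\theta]$ is at most $2\Lambda^{K_3\Lambda}\e^{-\Lambda^k}\le\e^{-\Lambda^k/2}$. Stability with exponent $\alpha$, in either output norm, forces $\alpha k\le\epsilon$. It remains to let $k\to k_*$.
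\end{proof}

\section{Application to the Ornstein--Uhlenbeck equation}\label{sec:OU}

Let $N\ge2$, and let $Q=Q^*\ge0$ and $B$ be real $N\times N$ matrices. We consider
\begin{equation}\label{OU}
\partial_tu=Au:=\operatorname{tr}(Q\nabla^2u)+Bx\cdot\nabla u,\qquad t>0,\ x\in\mathbb R^N .
\end{equation}
Put $Q_t=\int_0^t\e^{sB}Q\e^{sB^*}\dd s$. We assume that the eigenvalues $-b_1,\dots,-b_N$ of $B$ have negative real parts and that $Q_\infty$ is invertible. This allows $Q=I$, as in \cite{ACM}, and also degenerate hypoelliptic operators.

The invariant measure $\mu$ is the centered Gaussian with covariance $2Q_\infty$, and we take $H=L^2_\mu$. Let $\Pi_n$ be the orthogonal projection onto the space $\mathcal H_n$ spanned by the Hermite polynomials of degree $n$. We use the norm
\[
\|f\|_\epsilon^2=\sum_{n\ge0}(1+n)^{2\epsilon}\|\Pi_nf\|^2
\]
of the Gaussian Sobolev space $[L^2_\mu,H^2_\mu]_\epsilon$. Set
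\[
\psi_B=\frac\pi2-\max_l|\arg b_l| .
\]
We say that $B$ has \emph{Diophantine eigenvalues} if, for some $c,\nu>0$,
\begin{equation}\label{dio}
|m_1b_1+\dots+m_Nb_N|\ge c|m|^{-\nu},\qquad m\in\mathbb Z^N\setminus\{0\},\quad |m|=\textstyle\sum|m_l| .
\end{equation}
Almost every real matrix has this property. Indeed, almost every matrix has simple eigenvalues. Near such a matrix, the real eigenvalues and the real and imaginary parts of those in the upper half-plane form a submersion into $\mathbb R^N$, and almost every vector of $\mathbb R^N$ is Diophantine.

\begin{proposition}\label{prop:OU}
Assume \eqref{dio}. For almost every $x_0\in\mathbb R^N$ the following holds for all $\epsilon\in(0,1)$ and $0\le\tau<\theta$. Equation \eqref{OU} with output $u(t,x_0)$ is logarithmically stable with exponent $\alpha$ if and only if
\[
\alpha\le\frac{\epsilon}{N+(N-1)\frac{\pi}{2\psi_B}} .
\]
\end{proposition}

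\begin{proof}
We apply Theorem \ref{thm2} to $A-1$, with $\rho=N$, $\psi=\psi_B$ and $\lambda_m=1+\sum m_lb_l$ for $m\in\mathbb N_0^N$. Its last assertion takes care of $\tau=0$.

\emph{The eigenvalues.} We have $|\lambda_m|\asymp1+|m|$, so \eqref{dio} gives (S1). Fixing $m_2,\dots,m_N$ shows that the number in (S2) is at most $CR^{N-1}(hR+1)$. For (S3), fix a sign. Since $B$ is real, we may assume $\arg b_1=\pm\chi$. If $|m_1-r/|b_1||$ and $m_2,\dots,m_N$ are at most $cr^{1-\sigma}$, then $\lambda_m$ lies in the required disc. There are at least $cr^{N(1-\sigma)}$ such $m$, so any $\sigma<\min(1,\eta/N)$ will do.

\emph{The eigenvectors.} After a linear change of variables we have $2Q_\infty=I$. Then $I-\e^{tB}\e^{tB^*}=2Q_t$. By analyticity, $Q_t$ has the same kernel as $Q_\infty$ for $t>0$. Hence $\|\e^{tB^*}\|<1$ for $t>0$.

By Kolmogorov's formula, $\e^{tA}$ maps $W_\xi(x)=\exp(\xi\cdot x-\xi\cdot\xi/2)$ to $W_{\e^{tB^*}\xi}$. Therefore, under the usual unitary identification of $\mathcal H_n$ with the $n$th symmetric tensor power of $\mathbb C^N$, the semigroup acts on $\mathcal H_n$ as $(\e^{tB^*})^{\otimes n}$; see \cite{CG}.

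By \eqref{dio} the $b_l$ are distinct, so there is $S$ with $S^{-1}B^*S=-\operatorname{diag}(b_l)$. Let $(h_m)$ be the orthonormal Hermite basis. For $|m|=n$ set
\[
e_m=\frac{S^{\otimes n}h_m}{\|S^{\otimes n}h_m\|},\qquad \ell_m(f)=\|S^{\otimes n}h_m\|\,\big\langle(S^{-1})^{\otimes n}\Pi_nf,h_m\big\rangle .
\]
Then $(A-1)e_m=-\lambda_me_m$ and $\|\ell_m\|\le(\|S\|\|S^{-1}\|)^n$, which is (E1). Condition (E2) follows from $\Pi_nf=\sum_{|m|=n}\ell_m(f)e_m$ and $|\lambda_m|\asymp1+n$.

\emph{The output.} Cram\'er's inequality $|h_m(x)|\le C\e^{|x|^2/4}$ gives $|f(x_0)|\le C(1+n)^{N/2}\|f\|$ on $\mathcal H_n$, locally uniformly in $x_0$. Thus the series $\sum_n\big((\e^{zB^*})^{\otimes n}\Pi_nu_0\big)(x_0)$ converges locally uniformly on $\{z:\|\e^{zB^*}\|<1\}$. This proves (E3) and the upper bound in (E4).

For the lower bound we use the Carbery--Wright inequality \cite{CW}. For a nonzero polynomial $f$ of degree at most $n\ge1$, it states that
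\begin{equation}\label{CW}
\mu\{|f|\le s\|f\|_{L^2_\mu}\}\le Cns^{1/n},\qquad s>0.
\end{equation}
Hence $\mu\{|e_m|\le n^{-(N+2)n}\}\le Cn^{-N-1}$ for $|m|=n$, and these bounds are summable over $m$. By the Borel--Cantelli lemma, almost every $x_0$ lies in only finitely many of these sets, and it lies in none of the zero sets of the $e_m$. Such an $x_0$ satisfies (E4).
\end{proof}

\begin{remark}
a) If $Q=I$ and $B$ is normal, then $A$ is normal and $\psi_B$ is the angle of analyticity computed in \cite{CFMP}. In general the best exponent depends only on the spectrum of $B$, and not on $Q$.

b) In the plane, \eqref{dio} holds whenever the eigenvalues are not real. For example, the Kramers operator $\partial_v^2+v\partial_x-(x+\gamma v)\partial_v$ with $0<\gamma<2$ has $\psi_B=\arcsin\frac\gamma2$. For $\gamma=1$ the best exponent is $\epsilon/5$.

c) If $Q>0$, the equivalence in Theorem \ref{thm1} holds for \eqref{OU} without \eqref{angle} or \eqref{dio}. Indeed, on $\mathcal H_n$ we have $-\re\langle Af,f\rangle\ge cn\|f\|^2$ and $\|Af\|\le Cn\|f\|$. So the semigroup is analytic and the resolvent is in $\mathfrak S_p$ for $p>N$. Condition \eqref{angle} was used only to obtain \eqref{J}. Here \eqref{J} holds because $P_r$ commutes with every $\Pi_n$ and is the identity on $\mathcal H_n$ for $1+n\le cr$.

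d) Consequently, if $Q>0$, observation on \emph{any} measurable set $\omega$ of positive measure is logarithmically stable with some exponent. The geometric conditions of \cite{ACM,CM} are not needed for this in $L^2_\mu$. To check \eqref{H}, split $f=f'+f''$, where $f'$ is the part of degree at most $n=\lceil C(1+|\lambda|)\rceil$. Then $\|f''\|\le\|(\lambda-A)f\|$, and \eqref{CW} gives $\|f'\|\le\e^{Cn\log(2n)}\|f'\|_{L^2_\mu(\omega)}$.
\end{remark}

\section{Application to the heat equation}\label{sec:heat}

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a smooth bounded connected open set, and let $V\in L^\infty(\Omega;\mathbb R)$. In $H=L^2(\Omega)$ we consider
\begin{equation}\label{heat}
\partial_tu=\Delta u-Vu\quad\text{in }(0,\infty)\times\Omega,\qquad u=0\quad\text{on }(0,\infty)\times\partial\Omega .
\end{equation}
Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $-\Delta+V$, with real orthonormal eigenfunctions $e_j$. Adding a constant, we may assume $V\ge1$ and take $\|f\|_\epsilon=\|(-\Delta+V)^\epsilon f\|$. We recall that
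\begin{equation}\label{weyl}
\|e_j\|_\infty\le C\lambda_j^{N/4},\qquad\#\{j:\lambda_j\le r\}=c_\Omega r^{N/2}+O(r^{(N-1)/2}).
\end{equation}
The first bound follows from the heat kernel estimate. The second is Seeley's theorem \cite{Se} when $V=0$, and a potential moves each eigenvalue by at most $\|V\|_\infty$.

A multiple eigenvalue destroys uniqueness from one point. We assume that, for some $c,\nu>0$,
\begin{equation}\label{gap}
\lambda_{j+1}-\lambda_j\ge cj^{-\nu},\qquad j\ge1 .
\end{equation}
The following auxiliary lemma shows that this assumption is typical in every $\Omega$. Let $(w_l)$ be a real orthonormal basis of Dirichlet eigenfunctions of $-\Delta$, ordered by eigenvalue.

\begin{lemma}\label{lem:gap}
Let $V_0\in L^\infty(\Omega;\mathbb R)$, $\kappa>0$ and $s\ge2$. Let the $\xi_l$ be independent and uniformly distributed on $[-1,1]$. Then $V=V_0+\kappa\sum_l\xi_ll^{-s}w_l$ satisfies \eqref{gap} almost surely.
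\end{lemma}

\begin{proof}
By \eqref{weyl}, the series converges in $L^\infty$, uniformly in $\xi$. Fix $j$ and choose the eigenfunctions measurably in $\xi$. Put
\[
g=\lambda_{j+1}-\lambda_j,\qquad f=(e_j+\ii e_{j+1})^2\in H^1_0(\Omega).
\]
We have $\|f\|_{L^1}=2$, so $\|f\|^2\ge4/|\Omega|$. Also $\|\nabla f\|\le Cj^C$. Hence there is $J\le Cj^C$, independent of $\xi$, such that
\begin{equation}\label{low}
\sum_{l\le J}|\langle f,w_l\rangle|^2\ge2/|\Omega| .
\end{equation}

Now vary only $\xi_l$, and write $W=\kappa l^{-s}w_l$. The eigenvalues and eigenfunctions have analytic branches \cite[Chapter VII]{Ka}. Except at finitely many values of $\xi_l$, the multiplicities of $\lambda_1,\dots,\lambda_{j+1}$ are locally constant, and the compression of $W$ to the eigenspace of $\lambda_i$ is the scalar $\lambda_i'$. At the non-exceptional values,
\[
|\langle f,W\rangle|^2=(g')^2+4\langle We_j,e_{j+1}\rangle^2,
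\]
and the last term vanishes if $g=0$.

The sum $S_i=\lambda_1+\dots+\lambda_i$ is concave in $\xi_l$ by Ky Fan's principle, and $|S_i'|\le Ci$. Since $g=S_{j+1}-2S_j+S_{j-1}$, the function $g'$ is bounded and has total variation at most $Cj$. For $\eta>0$, an integration by parts gives
\[
\int_{\{g<\eta\}}(g')^2\dd\xi_l=\int_{-1}^1g'\,(\min(g,\eta))'\dd\xi_l\le Cj\eta .
\]
Where $g>0$, second order perturbation theory gives
\[
-S_j''=2\sum_{a\le j<b}\frac{\langle We_a,e_b\rangle^2}{\lambda_b-\lambda_a}\ge\frac{2\langle We_j,e_{j+1}\rangle^2}{g}.
\]
Since $\int|S_j''|\dd\xi_l\le Cj$, we conclude that $\int_{\{g<\eta\}}|\langle f,W\rangle|^2\dd\xi_l\le Cj\eta$.

Integrate in the other variables, multiply by $\kappa^{-2}l^{2s}$, and sum over $l\le J$. By \eqref{low}, $\mathbb P(g<\eta)\le Cj^{\nu_0}\eta$ for some $\nu_0$. Thus all gaps are almost surely positive. The Borel--Cantelli lemma with $\eta=j^{-\nu_0-2}$ finishes the proof.
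\end{proof}

\begin{proposition}\label{prop:heat}
Assume \eqref{gap}. For almost every $x_0\in\Omega$ the following holds for all $\epsilon\in(0,1)$ and $0<\tau<\theta$. Equation \eqref{heat} with output $u(t,x_0)$ is logarithmically stable with exponent $\alpha$ if and only if
\[
\alpha\le\frac{\epsilon}{N-1}.
\]
For $N\ge3$ the same is true with $\tau=0$.
\end{proposition}

\begin{proof}
We apply Theorem \ref{thm2} with $\rho=N/2$, $\psi=\frac\pi2$ and $\ell_j=\langle\cdot,e_j\rangle$, so that $k_*=N-1$. Conditions (S1)--(S3), (E1)--(E3) and the upper bound in (E4) follow from \eqref{weyl}, \eqref{gap} and the spectral theorem. It remains to bound $|e_j(x_0)|$ from below.

Let $\mathcal Q$ be a cube whose dilate by $20(N+1)$ is relatively compact in $\Omega$. The equation is final state observable from $\mathcal Q$ in any time $T\le1$, with constant $\e^{C/T}$ \cite{FZ}. Taking $u_0=e_j$ and $T=\lambda_j^{-1/2}$ gives $\sup_{\mathcal Q}|e_j|\ge\e^{-C\sqrt{\lambda_j}}$.

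Let $h$ solve $\Delta h=Vh$ in $\Omega$ with $h=1$ on $\partial\Omega$. Then $h$ is positive and $C^1$, and
\[
U(x,y)=\e^{\sqrt{\lambda_j}\,y}e_j(x)/h(x)
\]
solves $\operatorname{div}(h^2\nabla U)=0$ in $\Omega\times\mathbb R$. Let $\mathcal Q'=\mathcal Q\times I$ be a fixed cube of $\mathbb R^{N+1}$. The Remez inequality of Logunov and Malinnikova for equations with Lipschitz coefficients \cite[Lemma 4.2 and Remark 4.3]{LM} states that
\[
\sup_{\mathcal Q'}|U|\le C\Big(\frac{C|\mathcal Q'|}{|E|}\Big)^{C\mathcal N}\sup_E|U|,\qquad\mathcal N=1+\log\frac{\sup_{2\mathcal Q'}|U|}{\sup_{\mathcal Q'}|U|},
\]
for every $E\subset\mathcal Q'$ of positive measure. Here $\mathcal N\le C\sqrt{\lambda_j}$ by the bounds above. Taking $E=\{x\in\mathcal Q:|e_j(x)|\le s\}\times I$, we obtain
\[
|\{x\in\mathcal Q:|e_j(x)|\le s\}|\le Cs^{c/\sqrt{\lambda_j}},\qquad0<s\le1 .
\]
Choose $s=j^{-2\sqrt{\lambda_j}/c}$ and apply the Borel--Cantelli lemma. Since the nodal sets are null, almost every $x_0\in\mathcal Q$ satisfies $|e_j(x_0)|\ge\e^{-C\lambda_j}$ for all $j$, with $C$ depending on $x_0$. This implies (E4). Countably many such cubes cover $\Omega$.
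\end{proof}

\begin{remark}
Even if $u$ is known on all of $(\tau,\theta)\times\Omega$ with $\tau>0$, the data $u_0=e_j$ show that no exponent above $\epsilon$ is possible. So for $N=2$, under \eqref{gap}, almost every single point gives the same best exponent as the whole domain.
\end{remark}

\section{Conclusion}

For analytic semigroups with resolvent in a Schatten class and under the angle condition \eqref{angle}, logarithmic stability of initial data is equivalent to the stationary inequality \eqref{H}. It can hold when final state observability fails. For Ornstein--Uhlenbeck and heat equations with polynomially separated eigenvalues, almost every single point gives such stability in any dimension $N\ge2$, and we have determined the best exponent. We have not optimized the exponent in Theorem \ref{thm1}, and we do not know whether finitely many point sensors can give a better exponent than one.

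\end{document}
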